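# Nonparametric Goodness-of-fit for Longitudinal Data: Testing the Baseline Function Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of a parametric form for the baseline function in a semiparametric longitudinal model are usually built by smoothing, and their power guarantees cover smooth departures. We show that smoothness of the baseline is unnecessary when the error process is regular. Suppose that each subject is seen at two or more independent random times. Suppose also that error increments over a lag $u$ are sub-Gaussian with scale at most a known multiple of $u^H$, the covariance being otherwise unknown. For every $H\in(0,1]$, we find the minimax rate of $L_2$ separation between a linear parametric family and all uniformly bounded measurable baselines. There are five regimes. For $H\ge 3/4$ the rate is $n^{-1/2}(\log n)^{1/(4H)}$, and the logarithm cannot be removed. Measurement error of unknown scale at most $\tau$ replaces the rate by its maximum with $\tau$. We also find the rate for Gaussian errors with a known correlation of Matérn type and $1/4<H<3/4$. For Ornstein–Uhlenbeck errors it is $n^{-3/8}(\log n)^{-1/4}$. The rates are attained by tests that use two visits per subject.

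KEY WORDS: Difference-based test; Minimax lower bound; Nugget effect; Partial linear model; Separation rate; Variogram.

## 1 Introduction

In a longitudinal study with irregular visits, a few subjects happen to be seen twice within a very short time. These subjects hardly affect a kernel smoother. This paper shows that they change which hypotheses can be tested.

Consider the semiparametric model

$$y(t)=\alpha(t)+\boldsymbol\beta^T\mathbf x(t)+\varepsilon(t) \tag{1.1}$$

of Zeger and Diggle (1994). To test whether $\alpha$ lies in a parametric family, Fan and Li (manuscript) extended the generalized likelihood ratio test of Fan, Zhang and Zhang (2001). They observed that a small window seldom holds two visits of one subject, and so expected the theory for independent data to carry over. In that theory, departures with $s$ derivatives can be detected at $L_2$ distance $n^{-2s/(4s+1)}$ and no closer. See Ingster and Suslina (2003), Guerre and Lavergne (2002), and Ingster and Sapatinas (2009).

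Other work on sparse longitudinal data agrees with this picture. Lin and Carroll (2000) and Wang (2003) studied how within-subject correlation affects the constants in kernel estimation. Cai and Yuan (2011) showed that, with measurement error and boundedly many visits, the minimax estimation rate is the one for independent data. Patilea and Saidi (2026) developed series estimators and goodness-of-fit tests for the mean. The closest minimax testing result is that of Mostafaiy and Dawood (2026). They obtain the rate $n^{-2s/(4s+1)}$, with a lower bound taken from the submodel that has one observation per subject.

Without smoothness, little can be done with independent data, because a rough mean looks like additional noise. If the noise is Gaussian with known variance, the rate is $n^{-1/4}$ (Baraud, 2002), and uncertainty about the variance imposes a floor (Baraud, 2004). Kotekal and Kundu (2023) use Gaussianity in a related way to test for arbitrary heteroskedasticity.

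Longitudinal data offer another route. A rough baseline adds an apparent nugget to the variogram of the residuals, and a regular error process has no nugget. We turn this observation into tests with uniform power against all bounded measurable baselines, and we prove matching lower bounds. No estimator of $\alpha$ is uniformly consistent over this class. Nevertheless, if the errors have regularity $H>2/3$, the separation rate is faster than the classical $n^{-4/9}$ for twice differentiable departures. If $H\ge3/4$, it is faster than $n^{-2s/(4s+1)}$ for every $s$. The earlier lower bounds are not contradicted, since they rely on single visits or on measurement error.

Several tools are borrowed. Reading unresolved fine-scale variation as a nugget is standard in geostatistics (Cressie, 1993). Yatchew (1997) and Fan and Li difference neighboring observations to remove the baseline, whereas we difference within subjects to remove the error. The quadratic statistics and random alternatives follow Ingster's method, and Lemma A.3 is a form of the local nondeterminism of Berman (1973).

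Section 2 treats an unknown error covariance. Section 3 treats Gaussian errors whose covariance is known up to scale, which is the setting in which Fan and Li derive their statistic. All proofs are in the appendix.

## 2 Testing with Unknown Covariance

### 2.1 Formulation

The subjects are independent and identically distributed. We write their number as $2n$, since the sample will be halved. A subject has $J\ge2$ visits, at unordered times $T_1,\dots,T_J$ in $[0,1]$, where $\mathbf x$ and $y$ are recorded. All processes are jointly measurable. The law of the visits and covariates does not change with $n$, and it satisfies the following conditions for some $M\ge1$.

**(C1)** The times $T_1,T_2,\dots$ are independent with an unknown density $g$, where $1/M\le g\le M$. The sequence $(T_j)$, the pair $(J,\mathbf x(\cdot))$ and the process $\varepsilon(\cdot)$ are independent, and $EJ^6<\infty$.

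**(C2)** $|\mathbf x(s)-\mathbf x(t)|\le M$ for all $s,t$, and $E|\mathbf x(T_1)|^4\le M$. The smallest eigenvalue of $\mathbf A=\int\operatorname{cov}\{\mathbf x(t)\}g(t)\,dt$ is at least $1/M$.

These conditions cover gamma-mixed Poisson visits on a common follow-up interval, among subjects seen at least twice. They allow time-invariant Gaussian covariates and bounded time-varying covariates. Neither $g$ nor $E\mathbf x(t)$ needs to be continuous.

Fix $L>0$ and $H\in(0,1]$, and let $\tau\in[0,1]$. Let $\mathcal E(H,\tau)$ be the class of zero-mean processes with $E\varepsilon(t)^2\le L^2$ and

$$P\{|\varepsilon(s)-\varepsilon(t)|>zL(\tau+|s-t|^H)\}\le2e^{-z^2/2}\quad\text{for all }s,t\text{ and }z>0. \tag{2.1}$$

Stationarity is not assumed. The parameter $\tau$ allows for measurement error and may depend on $n$.

Let $\Phi$ be the span of finitely many bounded measurable functions $\boldsymbol\phi=(\phi_1,\dots,\phi_q)^T$, linearly independent in $L_2$, with $\phi_1=1$. Put $\|h\|^2=\int h^2g$ and $\delta(\alpha)=\inf_{h\in\Phi}\|\alpha-h\|$. We test

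$$H_0:\alpha\in\Phi\qquad\text{versus}\qquad H_1(\rho):\ \alpha\text{ measurable},\ \ \sup_t|\alpha(t)|\le M,\ \ \delta(\alpha)\ge\rho .$$

Under both hypotheses, $\boldsymbol\beta$ is arbitrary and the error law ranges over $\mathcal E(H,\tau)$. The *risk* of a test at separation $\rho$ is the sum of its maximal type I and type II error probabilities. A maximum over an empty set is zero.

Define $\rho_n^2=\max(\tau^2,r_n)$, where

$$r_n=\begin{cases}n^{-2H},&0<H\le1/4,\\ n^{-4H/(4H+1)},&1/4<H<1/2,\\ (n\log n)^{-2/3},&H=1/2,\\ n^{-4H/3},&1/2<H<3/4,\\ n^{-1}(\log n)^{1/(2H)},&3/4\le H\le1.\end{cases} \tag{2.2}$$

### 2.2 A difference-based test

Using the first $n$ subjects, regress $y(T_1)$ on $\boldsymbol\phi(T_1)$ and $\mathbf x(T_1)$ by least squares. For each remaining subject, form

$$e(t)=y(t)-\widehat{\boldsymbol\theta}^T\boldsymbol\phi(t)-\widehat{\boldsymbol\beta}^T\mathbf x(t),\qquad D=e(T_1)-e(T_2).$$

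Write "ave" for the average over these subjects. For a vector $Z$ computed from each of them, put

$$U(Z)=\frac1{n(n-1)}\sum_{i\ne i'}Z_i^TZ_{i'}.$$

Let $\mathcal D_l$ be the partition of $[0,1]$ into $2^l$ equal intervals. Let $S_l$ be the event that $T_1$ and $T_2$ fall in the same member of $\mathcal D_l$. Put $v_l=2^{-2Hl}$, and let $m$ be the largest integer with $v_m\ge\rho_n^2$. Set

$$k=0\ \text{ if }H<1/2,\qquad k=\lfloor m/8\rfloor\ \text{ if }H=1/2,\qquad k=m\ \text{ if }H>1/2.$$

For a constant $B\ge1$ and $0\le l\le m$, let $b_l=B[v_l\{1+\log(n2^{-l})\}]^{1/2}$. Let $D_l$ be $D$ clipped to $[-5b_l,5b_l]$.

Variation at scales finer than $2^{-m}$ is measured by the nugget statistic

$$N=\operatorname{ave}\{2^m1_{S_m}D_m^2\}.$$

For scales coarser than $2^{-k}$, take $I\in\mathcal D_l$ with $l<k$, and let $I^-,I^+$ be its halves. Define the coordinates of $Z$ by

$$Z_I=2^{3l/2}D_l\,[1\{T_1\in I^-,T_2\in I^+\}-1\{T_1\in I^+,T_2\in I^-\}].$$

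The variance of $U(Z)$ is monitored by

$$W=\operatorname{ave}\Big\{n^{-2}\sum_{l<k}2^{4l}1_{S_l}D_l^4\Big\}.$$

For the scales in between, define the coordinates of $Z'$ by

$$Z'_I=2^{m/2}wD\,1\{T_1\in I\},\quad I\in\mathcal D_m,\qquad\text{where } w=\frac1{k+1}\sum_{l=0}^k2^l1_{S_l}.$$

Given a constant $\Lambda$, the test rejects $H_0$ if any of the following occurs:

(a) for some subject and some $l\le m$, $S_l$ holds and $|D|>b_l$;

(b) $H\ge1/2$, and either $U(Z)>\Lambda\rho_n^2$ or $W>\Lambda\rho_n^4$;

(c) $H\le1/2$ and $U(Z')>\Lambda\rho_n^2$;

(d) $N>\Lambda\rho_n^2$.

### 2.3 Asymptotic results

**Theorem 2.1** *Assume (C1) and (C2), and let $\eta\in(0,1)$. There are constants $B,\Lambda,C$ such that, for all large $n$ and all $\tau\in[0,1]$, the test has risk at most $\eta$ at separation $C\rho_n$. The constants depend only on $\eta,H,L,M,\Phi$ and the dimension of $\mathbf x$.*

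**Theorem 2.2** ***(Lower bound)*** *Assume (C1) and (C2), and let $\eta\in(0,1)$. There is $c>0$ such that, for all large $n$ and all $\tau\in[0,1]$, every test based on the full data has risk at least $1-\eta$ at separation $c\rho_n$. When $\tau=0$, this remains true if the errors are known to be Gaussian.*

Thus $\rho_n$ is the minimax separation rate, and visits beyond the second do not improve it.

The regimes have a simple interpretation. A departure of squared size $K^{-2H}$ at frequency $K$ could be part of the error process. It can then be recognized only because different subjects share it. This requires a squared size of order $K^{1/2}/(n\lambda_K)$, where

$$\lambda_K=1+\int_0^1\min(1,K^2u^2)\,u^{-2H}\,du \tag{2.3}$$

is the order of the information that one subject carries about that frequency. It is of order $1$, $\log K$ or $K^{2H-1}$ according as $H<1/2$, $H=1/2$ or $1/2<H<1$. Balancing the two sizes gives the three middle lines of (2.2). The first line arises because the closest within-subject pairs are about $1/n$ apart. In the last line, the hardest departures are rare spikes of fixed height.

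The close pairs are indispensable, as the next result shows.

**Theorem 2.3** *Assume (C1) and (C2), and fix $d\in(0,1]$. Suppose visits are discarded, by a rule that depends only on the visit times, so that the retained visits of each subject are at least $d$ apart. Then the smallest risk of a test based on the retained data tends to one at separation $cd^H$, for a constant $c>0$. This holds even when $\tau=0$.*

The test needs the bounds $H$, $L$ and $\tau$, and some prior bound on the increments is unavoidable. With $\tau=1$, Construction 1 in Appendix A.2 gives error processes with continuous paths that imitate departures of fixed size.

## 3 Testing with Known Correlation

Suppose now that $\varepsilon=\sigma G$, where $\sigma\in[1/M,M]$ is unknown. Here $G$ is a centered stationary Gaussian process with unit variance and a known spectral density satisfying

$$S(\omega)\asymp(1+\omega^2)^{-H-1/2}. \tag{3.1}$$

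For $H<1$ we have $\gamma(u)=E\{G(u)-G(0)\}^2\le C|u|^{2H}$. These errors therefore belong to $\mathcal E(H,0)$ for a suitable $L$. The risk is now taken over this smaller class.

### 3.1 A centered nugget statistic

The expected contribution of the errors to $N$ can now be subtracted. Let $\widehat\sigma^2=\operatorname{ave}\{e(T_1)^2\}$, and replace $N$ by

$$N^*=\operatorname{ave}\big[2^m1_{S_m}\{D_m^2-\widehat\sigma^2\gamma(T_1-T_2)\}\big].$$

Keep the rest of the test, but redefine $m$ and $\rho_n$ as follows.

| | $1/4<H<1/2$ | $H=1/2$ | $1/2<H<3/4$ |
|---|---|---|---|
| order of $2^m$ | $n^{1/(4H)}$ | $n^{1/2}\log n$ | $n^{1/2}$ |
| $\rho_n^2$ | $n^{-1+1/(8H)}$ | $n^{-3/4}(\log n)^{-1/2}$ | $n^{-1/4-H}$ |

### 3.2 Sampling properties

**Theorem 3.1** *Assume (C1), (C2) and the Gaussian model above with $1/4<H<3/4$. Let $\rho_n$ be as in the table, and let $\eta\in(0,1)$. There are positive constants $B,\Lambda,C,c$ such that, for all large $n$:*

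*(i) the modified test has risk at most $\eta$ at separation $C\rho_n$;*

*(ii) every test has risk at least $1-\eta$ at separation $c\rho_n$, even if $\sigma$ is known.*

The covariance $\exp(-2|s-t|)$ used in the simulations of Fan and Li has $H=1/2$. Under (C1) and (C2), its minimax separation rate against all bounded measurable baselines is therefore $n^{-3/8}(\log n)^{-1/4}$.

Our results concern rates. The critical values in the proofs are conservative, and we do not study finite-sample calibration or censored follow-up.

## Appendix

We write $\lesssim$ and $\asymp$ for relations that hold up to constants, and $n$ is large throughout. For any function $h$, put $\Delta h=h(T_1)-h(T_2)$.

### A.1 Proof of Theorem 2.1

Take $\eta<1/2$. It suffices to bound the risk by a fixed multiple of $\eta$. We choose $B$ first, then $\Lambda$, then $C$.

**Numerical relations.** For $p=1,2$, let $\chi_p=n^{-1}\sum_{l=0}^m2^l\min(1,b_l)^p$. We shall use the following facts:

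$$2^m\le n,\qquad 2^k\le n^{2/3},\qquad \min(v_m,\rho_n^2)\ge\max(\tau^2,1/n); \tag{A.1}$$

$$n^{-2}\sum_{l<k}2^{3l}v_l^2\lesssim\rho_n^4; \tag{A.2}$$

$$\frac{2^{m/2}}{n(k+1)}\lesssim\rho_n^2\ \text{ if }H\le1/2,\qquad 2^{m+2k}=o(n)\ \text{ if }H=1/2; \tag{A.3}$$

$$\chi_2\lesssim\rho_n^2,\qquad\min(k\chi_2,\,2^k\chi_1^2)\lesssim\rho_n^2. \tag{A.4}$$

Relations (A.1)–(A.3) follow by substituting $2^m\le r_n^{-1/(2H)}$. For $H=3/4$, the left side of (A.2) is $m/n^2$.

For (A.4), summation gives

$$\chi_2\lesssim\begin{cases}v_m2^mn^{-1}\{1+\log(n2^{-m})\},&H<1/2,\\ n^{-1}(\log n)^2,&H=1/2,\\ n^{-1}(\log n)^{1/(2H)},&H>1/2.\end{cases} \tag{A.5}$$

The first line is at most $v_m\asymp\rho_n^2$, so the first part of (A.4) holds. The second part splits into cases.

- If $H<1/2$, then $k=0$.
- If $1/2\le H<3/4$, then $k\chi_2\lesssim(\log n)^3/n=o(\rho_n^2)$.
- If $H=3/4$, then $\chi_1\lesssim n^{-1}2^{m/4}(\log n)^{1/2}$. Hence $2^m\chi_1^2\lesssim\log n/(n^2v_m)\le(\log n)^{1/3}/n$.
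- If $H>3/4$, then $2^m\chi_1^2\lesssim n^{-2}2^{(3-2H)m}(\log n)^3=o(1/n)$, because $2^{2Hm}\le n$ and $3-2H<2H$.

**The preliminary fit.** Write $e(t)=R(t)+\varepsilon(t)$. Conditionally on the first half of the sample, let $f(t)=ER(t)$ and $\nu^2=\operatorname{var}f(T_1)$.

**Lemma A.1** *Under either hypothesis, with probability at least $1-\eta$ the first half of the sample is such that*

$$\sup_{s,t}|R(s)-R(t)|\lesssim1,\qquad ER(T_1)^4\lesssim1,\qquad\delta(\alpha)^2+ER(T_1)^2\lesssim\nu^2+1/n .$$

*Under $H_0$, on the same event, $\sup_{s,t}|R(s)-R(t)|\lesssim n^{-1/2}$, and hence $\nu^2\lesssim1/n$.*

*Proof.* By (C2), $\bar{\mathbf x}(t)=E\mathbf x(t)$ is bounded. The second moment matrix of the regressors has quadratic form

$$\|\boldsymbol\theta^T\boldsymbol\phi+\mathbf b^T\bar{\mathbf x}\|^2+\mathbf b^T\mathbf A\mathbf b\gtrsim|\boldsymbol\theta|^2+|\mathbf b|^2 .$$

Its sample version converges to it in probability. When the sample version is invertible, the residuals are unchanged by altering $\boldsymbol\beta$ or adding a member of $\Phi$ to $\alpha$. So take $\boldsymbol\beta=0$, and take $\alpha=0$ under $H_0$.

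Let $(\boldsymbol\theta_*,\boldsymbol\beta_*)$ be the population least squares coefficients, and let $R_*,f_*$ be the corresponding versions of $R,f$. These coefficients are bounded, and they vanish under $H_0$. The least squares score has mean zero and bounded variance. By Chebyshev's inequality, the estimates are within a constant times $n^{-1/2}$ of them with probability at least $1-\eta$.

Since $R_*=f_*-\boldsymbol\beta_*^T(\mathbf x-\bar{\mathbf x})$, the normal equations give $\int f_*g=0$ and $\mathbf A\boldsymbol\beta_*=\int\bar{\mathbf x}f_*g$. Thus $|\boldsymbol\beta_*|\lesssim\|f_*\|$, and

$$\delta(\alpha)\le\|f_*+\boldsymbol\beta_*^T\bar{\mathbf x}\|\lesssim\|f_*\|,\qquad ER_*(T_1)^2=\|f_*\|^2+\boldsymbol\beta_*^T\mathbf A\boldsymbol\beta_*\lesssim\|f_*\|^2.$$

Finally, $\|f_*\|^2=\operatorname{var}f_*(T_1)\lesssim\nu^2+1/n$. Together with (C2), these bounds give all the claims. ∎

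From now on we condition on such a first half. Let $P_l$ and $E_l$ denote probability and expectation given $S_l$. Put $p_I=\int_Ig$, and note that $P(S_l)\asymp2^{-l}$. Let $f_I$ be the $g$-weighted mean of $f$ on $I$, and let $\Pi_lf$ equal $f_I$ on each $I\in\mathcal D_l$. Then $E(D\mid T_1,T_2)=\Delta f$, and

$$\nu^2=\|\Pi_kf-\Pi_0f\|^2+\|\Pi_mf-\Pi_kf\|^2+\|f-\Pi_mf\|^2. \tag{A.6}$$

Call a distribution *undetected* if the test accepts with conditional probability at least $\eta$. We show that each rule has small size, and that $\nu^2\lesssim\rho_n^2$ for every undetected distribution.

**Step 1: rule (a).** Put $\kappa=B^2/(32L^2)$, and take $B$ large enough that $\kappa\ge2$. By (2.1) and (A.1),

$$P_l(|\Delta\varepsilon|>b_l/2)\le2e^{-\kappa}(2^l/n)^2,\qquad E_l|\Delta\varepsilon|^p\lesssim v_l^{p/2}\quad(1\le p\le4). \tag{A.7}$$

Under $H_0$, $|\Delta R|\le b_l/2$ for large $B$. Summing (A.7) over subjects and levels shows that rule (a) has size at most $4Me^{-\kappa}$. Fix $B$ so that this is at most $\eta$.

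The next lemma takes the place of a smoothness assumption.

**Lemma A.2** *If rule (a) accepts with probability at least $\eta$, then $E_j|D-D_j|^p\lesssim\chi_p$ for all $j\le m$ and $p=1,2$.*

*Proof.* The assumption gives $\{1-P(S_l,\,|D|>b_l)\}^n\ge\eta$, so $P_l(|D|>b_l)\lesssim2^l/n$. With (A.7), this yields $P_l(|\Delta R|>2b_l)\lesssim2^l/n$.

We transfer this bound to closer pairs. Let $l\le j$. Draw $(T_1,T_2)$ from $P_j$, and draw $T'$ from $g$ restricted to the member of $\mathcal D_l$ that contains them. Each of the pairs $(T_1,T')$ and $(T_2,T')$ has density at most a constant times the density of the pair of times under $P_l$. The process $R$ is independent of the times. The triangle inequality therefore gives

$$P_j(|\Delta R|>4b_l)\lesssim P_l(|\Delta R|>2b_l)\lesssim2^l/n,\qquad l\le j. \tag{A.8}$$

Next,

$$|D-D_j|\le|\Delta R|\,1\{|\Delta R|>4b_j\}+|\Delta\varepsilon|\,1\{|\Delta\varepsilon|>b_j\}.$$

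The variable $|\Delta R|$ is bounded by a constant, which is less than $4b_0$. Also $b_l\le b_{l-1}\le3b_l$. Split the first term according to $4b_l<|\Delta R|\le4b_{l-1}$ for $1\le l\le j$. By (A.8), its $p$th moment is $\lesssim\chi_p$. By (A.7) and the Cauchy–Schwarz inequality, the $p$th moment of the second term is $\lesssim v_j^{p/2}2^j/n\le\chi_p$. ∎

The lemma applies under $H_0$ and to every undetected distribution.

We also need a variance bound. Suppose a random vector $Y$ has at most one nonzero coordinate, as $Z$ and $Z'$ do. Put $V(Y)=n^{-1}\{\sum_I(EY_I^2)^2\}^{1/2}$. Then $EU(Y)=|EY|^2$, and Hoeffding's variance formula gives

$$\operatorname{var}U(Y)\le\frac4n\sum_I(EY_I)^2EY_I^2+\frac4{n^2}\sum_I(EY_I^2)^2\le4V(Y)|EY|^2+4V(Y)^2. \tag{A.9}$$

By Chebyshev's inequality,

$$P\{U(Y)\le\Lambda\rho_n^2\}\ge\eta\quad\text{implies}\quad|EY|^2\lesssim\rho_n^2+V(Y). \tag{A.10}$$

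**Step 2: rule (b).** Let $\mu$ be the mean that $Z$ would have without clipping. For $I\in\mathcal D_l$,

$$\mu_I=2^{3l/2+1}p_{I^-}p_{I^+}(f_{I^-}-f_{I^+}).$$

Orthogonality of martingale differences gives

$$\|\Pi_kf-\Pi_0f\|^2=\sum_{l<k}\sum_{I\in\mathcal D_l}\frac{p_{I^-}p_{I^+}}{p_I}(f_{I^-}-f_{I^+})^2\asymp|\mu|^2 .$$

Put $a_I=E[\,|D-D_l|\,1\{T_1,T_2\in I\}]$, so that $|EZ_I-\mu_I|\le2^{3l/2}a_I$. Lemma A.2 bounds $2^{3l}\sum_{I\in\mathcal D_l}a_I^2$ in two ways. The Cauchy–Schwarz inequality, applied to each $a_I$, gives the order $\chi_2$. The inequality $\sum a_I^2\le(\sum a_I)^2$ gives the order $2^l\chi_1^2$. Summing over $l<k$ and using (A.4),

$$|EZ-\mu|^2\lesssim\rho_n^2. \tag{A.11}$$

Moreover, $(EZ_I^2)^2\le2^{6l}p_I^2\,E[D_l^4\,1\{T_1,T_2\in I\}]$, so $V(Z)^2\lesssim EW$. By (A.2), each term averaged in $W$ is $\lesssim2^k(\log n)^2\rho_n^4$. By (A.1), it follows that $\operatorname{var}W\lesssim\rho_n^4EW$.

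Under $H_0$ we have $E_lD_l^4\lesssim v_l^2$, so $EW\lesssim\rho_n^4$ by (A.2). Also $|EZ|^2\lesssim\rho_n^2$ by (A.11). Markov's inequality and (A.9) show that rule (b) has size at most $\eta$ for large $\Lambda$.

For an undetected distribution, Chebyshev's inequality applied to $W$ gives $EW\lesssim\rho_n^4$. Hence $V(Z)\lesssim\rho_n^2$, and (A.10) and (A.11) give

$$\|\Pi_kf-\Pi_0f\|^2\lesssim\rho_n^2. \tag{A.12}$$

If $H<1/2$, this holds trivially because $k=0$.

**Step 3: rule (c).** Let $H\le1/2$, and let $I_l(t)$ be the member of $\mathcal D_l$ that contains $t$. Then

$$h(t):=E(wD\mid T_1=t)=\frac1{k+1}\sum_{l=0}^k2^lp_{I_l(t)}\{f(t)-\Pi_lf(t)\},$$

and $|EZ'|^2\asymp\|\Pi_mh\|^2$. The function $\Pi_mh-\Pi_kh$ equals $\Pi_mf-\Pi_kf$ multiplied by $(k+1)^{-1}\sum_{l\le k}2^lp_{I_l(t)}$, which lies in $[1/M,M]$. Therefore

$$\|\Pi_mf-\Pi_kf\|^2\lesssim|EZ'|^2\lesssim\nu^2 .$$

If $H<1/2$, then $w=1$ and $E(Z_I')^2\lesssim1$. So $V(Z')\lesssim2^{m/2}/n$.

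If $H=1/2$, use $D^2\le2(\Delta\varepsilon)^2+2(\Delta R)^2$. When $l$ is the largest index not exceeding $k$ for which $S_l$ holds, $w\le2^{l+1}/(k+1)$. Thus

$$E\{w^2(\Delta\varepsilon)^2\mid T_1\}\lesssim(k+1)^{-2}\sum_{l\le k}2^lv_l=(k+1)^{-1}.$$

The errors therefore contribute $\lesssim(k+1)^{-1}$ to each $E(Z'_I)^2$. By Lemma A.1, the contributions of $\Delta R$ sum over $I$ to $\lesssim2^{m+2k}(\nu^2+1/n)$.

In both cases, (A.3) gives $V(Z')\lesssim\rho_n^2+o(1)\nu^2$. By (A.9), rule (c) has size at most $\eta$ for large $\Lambda$. For an undetected distribution, (A.10) gives

$$\|\Pi_mf-\Pi_kf\|^2\lesssim\rho_n^2+o(1)\nu^2. \tag{A.13}$$

If $H>1/2$, this holds trivially because $k=m$.

**Step 4: rule (d).** Under $H_0$, $EN\lesssim v_m\asymp\rho_n^2$, so the size is at most $\eta$ for large $\Lambda$.

Each term averaged in $N$ is at most $25\cdot2^mb_m^2\lesssim nv_m$. Thus $\operatorname{var}N\lesssim\rho_n^2EN$, and an undetected distribution has $EN\lesssim\rho_n^2$. By Jensen's inequality, Lemma A.2 and (A.4),

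$$\|f-\Pi_mf\|^2\asymp E_m(\Delta f)^2\le E_mD^2\lesssim EN+\chi_2\lesssim\rho_n^2. \tag{A.14}$$

Inserting (A.12)–(A.14) in (A.6) shows that $\nu^2\lesssim\rho_n^2$ for every undetected distribution. By Lemma A.1, $\delta(\alpha)\lesssim\rho_n$. For large $C$, the type II error probability under $H_1(C\rho_n)$ is therefore at most $2\eta$. The type I error probability is at most $5\eta$. ∎

### A.2 Proof of Theorem 2.2

Take $\boldsymbol\beta=0$. Each construction compares one null distribution with a mixture over random baselines. The risk of any test is at least one minus their total variation distance, minus the probability that the random baseline is outside $H_1$. The visits and covariates have the same law under both hypotheses, so we compute distances conditionally on them and then average. Let $n^*$ be the total number of visits.

Two ingredients are used more than once.

The first is a *step baseline*. Divide $[0,1]$ into $n^3$ cells of equal $g$-probability, and let $\alpha$ take independent values on them, each distributed as a variable $\xi$. With probability $1-O(1/n)$, all visits lie in different cells. The values of $\alpha$ at the visits are then independent copies of $\xi$. The projection of $\alpha-E\xi$ on $\Phi$ has expected squared norm at most $q\operatorname{var}(\xi)/n^3$. If the kurtosis of $\xi$ is $o(n^3)$, Chebyshev's inequality therefore gives

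$$P\{\delta(\alpha)^2\ge\operatorname{var}(\xi)/2\}\to1. \tag{A.15}$$

The second is a centered stationary Gaussian process $G_0$ with unit variance, whose correlation is a cubic B-spline supported on $[-1,1]$. It satisfies $E\{G_0(u)-G_0(0)\}^2\lesssim\min(1,u^2)$.

**Construction 1: the bound $\tau+n^{-H}$.** Let $d\in(0,1]$ and $a=c_0(\tau+d^H)$. Let $\psi$ denote clipping to $[-1,1]$.

Under the null, take $\alpha=0$ and $\varepsilon(t)=a\psi\{G_0(t/d)\}$. Since $a\min(1,u/d)\le c_0(\tau+u^H)$, this process lies in $\mathcal E(H,\tau)$ for small $c_0$. Under the alternative, take $\varepsilon=0$ and the step baseline with $\xi=a\psi\{G_0(0)\}$.

Suppose that all visits lie in different cells and that no subject has two visits less than $d$ apart. Then, under both hypotheses, the responses are independent copies of $\xi$. The distance is therefore $\lesssim nd+1/n$. Take $d=c_1/n$ with $c_1$ small. By (A.15), we obtain a lower bound of order $\tau+n^{-H}$ on the separation.

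If $\tau=0$, the clipping may be omitted, because then $\sup|\alpha|=O_P(a\sqrt{\log n})\to0$. The errors are then Gaussian.

It remains to obtain the bound $r_n^{1/2}$ for $H>1/4$. We use Gaussian errors in $\mathcal E(H,0)$, which is contained in every $\mathcal E(H,\tau)$.

**Construction 2: $H\ge3/4$.** Let $d=(\log n)^{-1/(2H)}$ and $\sigma^2=c_0/\log n=c_0d^{2H}$. Under both hypotheses, take $\varepsilon(t)=\sigma G_0(t/d)$, which lies in $\mathcal E(H,0)$ for small $c_0$. Compare $\alpha=0$ with the step baseline in which $\xi=a$ with probability $p$ and $\xi=0$ otherwise. Here

$$a=\min\{M,(c_0/2)^{1/2}\},\qquad p=c_1/(nd).$$

By (A.15), $\delta(\alpha)^2\gtrsim c_1r_n$ with probability tending to one.

Suppose that all visits lie in different cells. Call a visit isolated if its subject has no other visit within distance $d$. The expected number of non-isolated visits at which $\alpha\ne0$ is $\lesssim ndp=c_1$. Setting $\alpha$ to zero at all non-isolated visits therefore changes the mixture by $\lesssim c_1$ in total variation.

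The error at an isolated visit is independent of all other errors. So the conditional chi-square divergence of the modified mixture from the null is at most

$$(1+p^2e^{a^2/\sigma^2})^{n^*}-1\le\exp(n^*p^2\sqrt n)-1,$$

which tends to zero in probability. A small $c_1$ completes this case.

**Construction 3: $1/4<H<3/4$.** Let $G$ be as in Section 3. We first bound the information in any number of visits.

**Lemma A.3** *Let $\Gamma$ be the covariance matrix of $G$ at $0\le t_1<\dots<t_J\le1$. For every $z\in\mathbb R^J$,*

$$z^T\Gamma^{-1}z\lesssim J\Big\{z_1^2+\sum_{j<J}\frac{(z_{j+1}-z_j)^2}{(t_{j+1}-t_j)^{2H}}\Big\},$$

*with a constant that does not depend on $J$ or on the times.*

*Proof.* Suppose $z_j=h(t_j)$, where $h$ is continuous, piecewise linear and compactly supported. Fourier inversion and the Cauchy–Schwarz inequality give $(\zeta^Tz)^2\lesssim(\zeta^T\Gamma\zeta)\int|\widehat h|^2/S$ for every vector $\zeta$. Hence $z^T\Gamma^{-1}z\lesssim\int|\widehat h|^2/S$.

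Consider the vector with $j$ zeros followed by ones, and put $u=t_{j+1}-t_j$. Let $h$ rise from 0 to 1 on $[t_j,t_{j+1}]$, stay at 1 until time 2, and fall to 0 on $[2,3]$. Then $|\widehat h(\omega)|\lesssim\min(1,|\omega|^{-1},u^{-1}\omega^{-2})$. By (3.1), $\int|\widehat h|^2/S\lesssim u^{-2H}$. For the vector of ones, let $h$ rise on $[-1,0]$ instead, which gives a constant bound.

A general $z$ is a combination of these $J$ vectors, with coefficients $z_1$ and $z_{j+1}-z_j$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

Let $\mathbf u(t)\in\mathbb R^{2K}$ have coordinates $\cos2\pi jt$ and $\sin2\pi jt$, $1\le j\le K$. Put

$$F(t)=aK^{-1/2}\boldsymbol\xi^T\mathbf u(t),\qquad\boldsymbol\xi\sim N(0,\mathbf I_{2K}).$$

Below, $K$ and $1/a$ grow polynomially in $n$. We have $\int F^2dt/a^2\to1$ in probability. The projection of $F$ on $\Phi$ in $L_2(dt)$ has expected squared norm at most $qa^2/(2K)$. By Bernstein's inequality for trigonometric polynomials, $\sup|F|$ is at most twice its maximum over a grid of $O(K)$ points, so it is $O_P(a\sqrt{\log K})$. Thus $F$ belongs to $H_1(a/\sqrt{2M})$ with probability tending to one.

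For a fixed $\sigma>0$, consider three laws:

- $Q_0$: the baseline is zero and the errors are $\sigma G_i$.
- $Q_1$: the baseline is $F$, common to all subjects, and the errors are $\sigma G_i$.
- $Q_2$: the baseline is zero and the errors are $\sigma G_i+F_i$, with independent copies $F_i$ of $F$.

Given the visits, all three are centered Gaussian. Let $\Gamma_i$ be the covariance matrix of $\sigma G_i$ at the visits of subject $i$, and let $\mathbf U_i$ have rows $\mathbf u(T_{ij})^T$. Multiply the responses of subject $i$ by $\Gamma_i^{-1/2}$. The covariance becomes $\mathbf I$ under $Q_0$ and $\mathbf I+\Omega$ under $Q_1$, where $\Omega$ has blocks

$$\Omega_{ii'}=a^2K^{-1}\Gamma_i^{-1/2}\mathbf U_i\mathbf U_{i'}^T\Gamma_{i'}^{-1/2}.$$

Under $Q_2$, it is $\mathbf I$ plus the diagonal blocks of $\Omega$.

For covariance matrices $\Sigma,\Sigma'\ge\mathbf I$, the symmetrized Kullback–Leibler divergence between the centered Gaussian laws is

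$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_{\rm F}^2 .$$

By Pinsker's inequality, their total variation distance is at most $\|\Sigma'-\Sigma\|_{\rm F}$.

Put $\mathbf B_i=\mathbf U_i^T\Gamma_i^{-1}\mathbf U_i$, so that $\|\Omega_{ii'}\|_{\rm F}^2=a^4K^{-2}\operatorname{tr}(\mathbf B_i\mathbf B_{i'})$. For a unit vector $\zeta$ and $h=\zeta^T\mathbf u$, Parseval's identity gives

$$\int_0^1h(t)^2dt\le1,\qquad\int_0^1\{h(t+u)-h(t)\}^2dt\lesssim\min(1,K^2u^2).$$

Apply Lemma A.3 to the values of $h$ at the visits. Bound $z_1^2$ by the sum over all visits, and the sum over adjacent pairs by the sum over all pairs. By (C1), $\zeta^T(E\mathbf B_1)\zeta\lesssim\lambda_K$, with $\lambda_K$ as in (2.3). Since subjects are independent,

$$E\sum_{i\ne i'}\|\Omega_{ii'}\|_{\rm F}^2\le4n^2a^4K^{-2}\operatorname{tr}\{(E\mathbf B_1)^2\}\lesssim n^2a^4\lambda_K^2/K. \tag{A.16}$$

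Choose $K\asymp r_n^{-1/(2H)}$ and $a^2=c_1r_n$. In each of the three middle cases of (2.2), the right side of (A.16) is of order $c_1^2$. So $Q_1$ and $Q_2$ are within distance $\lesssim c_1$.

The mean square increment of $\sigma G+F$ at lag $u$ is $\lesssim(\sigma^2+a^2K^{2H})u^{2H}\lesssim(\sigma^2+c_1)u^{2H}$. For small $\sigma$ and $c_1$, the errors under both laws lie in $\mathcal E(H,0)$. Then $Q_2$ is a null distribution, and the theorem follows. ∎

### A.3 Proof of Theorem 2.3

Use Construction 1 with the given $d$ and with $\tau=0$. No subject has two retained visits less than $d$ apart. The two laws of the retained data are therefore within distance $O(1/n)$. By (A.15), $\delta(\alpha)\ge cd^H$ with probability tending to one. ∎

### A.4 Proof of Theorem 3.1

The choices in the table satisfy

$$\rho_n^2\asymp v_m(2^m/n)^{1/2}\asymp2^{m/2}/(n\lambda_{2^m}). \tag{A.17}$$

Also $v_m$, $2^m/n$ and $1/(n\rho_n^2)$ tend to zero polynomially fast.

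**Part (i).** By (A.5) and (A.17), relations (A.1)–(A.4) hold with $\tau=0$. Lemma A.1 and Steps 1–3 of Section A.1 used nothing else about $m$ and $\rho_n$. Only Step 4 must be replaced.

Let $N^\circ$ be $N^*$ with $\sigma^2$ in place of $\widehat\sigma^2$, and put $\vartheta=E_m(\Delta R)^2$. Then $\|f-\Pi_mf\|^2\lesssim\vartheta$, and $\vartheta\lesssim1/n$ under $H_0$.

By independence, $E_mD^2=\vartheta+\sigma^2E_m\gamma(T_1-T_2)$. Also

$$D^2-D_m^2=|D-D_m|^2+10b_m|D-D_m|.$$

Since $b_m\le\min(1,b_l)$ for all $l\le m$, we have $b_m\chi_1\le\chi_2$. Under $H_0$ and for undetected distributions, Lemma A.2 therefore gives

$$|EN^\circ-2^mP(S_m)\vartheta|\lesssim\chi_2\lesssim\rho_n^2 .$$

From $|D_m|\le|\Delta\varepsilon|+\min(|\Delta R|,5b_m)$ and (A.17),

$$\operatorname{var}N^\circ\lesssim(2^m/n)(v_m^2+b_m^2\vartheta)\lesssim\rho_n^4+\rho_n^2\vartheta .$$

Next, $\widehat\sigma^2$ has mean $\sigma^2+ER(T_1)^2$ and variance $\lesssim1/n$. The average of $2^m1_{S_m}\gamma(T_1-T_2)$ has mean $\lesssim v_m$. By Lemma A.1, with probability at least $1-\eta/2$,

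$$|N^*-N^\circ|\lesssim v_m(n^{-1/2}+\nu^2)\lesssim\rho_n^2+o(1)\nu^2 .$$

Chebyshev's inequality now shows that the new rule (d) has size at most $\eta$ for large $\Lambda$. It also shows that an undetected distribution has $\vartheta\lesssim\rho_n^2+o(1)\nu^2$. This bound replaces (A.14), and the proof ends as in Section A.1.

**Part (ii).** Use Construction 3 with the given $G$ and $\sigma$, and with $K=2^m$ and $a^2=c_1\rho_n^2$. Now compare $Q_1$ with $Q_0$. By (A.16) and (A.17), the off-diagonal blocks contribute $\lesssim c_1^2$ to $E\|\Omega\|_{\rm F}^2$.

For the diagonal blocks, note that $|\mathbf u(t)|^2=K$ and $|\mathbf u(s)-\mathbf u(t)|^2\lesssim K\min(1,K^2|s-t|^2)$. Apply Lemma A.3 to each column of $\mathbf U_i$. This gives

$$\|\Omega_{ii}\|_{\rm F}\le\frac{a^2}{K}\operatorname{tr}\mathbf B_i\lesssim a^2J_i\Big\{1+\sum_{j<j'}\frac{\min(1,K^2|T_{ij}-T_{ij'}|^2)}{|T_{ij}-T_{ij'}|^{2H}}\Big\}.$$

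Since $EJ^6<\infty$ and $H>1/4$,

$$E\sum_i\|\Omega_{ii}\|_{\rm F}^2\lesssim na^4\Big\{1+\int_0^1\min(1,K^4u^4)u^{-4H}du\Big\}\lesssim na^4K^{4H-1}.$$

By (A.17), this is of order $c_1^2$. Thus $Q_0$ and $Q_1$ are within distance $\lesssim c_1$, and a small $c_1$ completes the proof. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.*, **32**, 528–551.

Berman, S.M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, **23**, 69–94.

Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.*, **39**, 2330–2355.

Cressie, N. (1993). *Statistics for Spatial Data*, revised edition. Wiley, New York.

Fan, J. and Li, R. (manuscript). Semiparametric modeling for longitudinal data: Estimation, variable selection, nonparametric goodness-of-fit.

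Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.*, **29**, 153–193.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139–1171.

Ingster, Yu.I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Lin, X. and Carroll, R.J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *Jour. Amer. Statist. Assoc.*, **95**, 520–534.

Mostafaiy, B. and Dawood, M.A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

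Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika*, **90**, 43–52.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, **57**, 135–143.

Zeger, S.L. and Diggle, P.J. (1994). Semiparametric models for longitudinal data with application to CD4 cell numbers in HIV seroconverters. *Biometrics*, **50**, 689–699.
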